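# On the unbiasedness of the simulated likelihood from the auxiliary particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitt et al. (2012) prove that the auxiliary particle filter estimates the likelihood of a state space model without bias, whatever the number of particles. Their proof, like the shorter ones now available, passes through a stronger auxiliary statement. We show that no such statement is needed. First, we observe that averaging over the last step of the filter gives the estimator for the same data with the last two observations treated as one. The theorem is then its own induction hypothesis, and the proof consists of two identities. Second, the same lines cover stratified resampling, zero or unbounded weights, and transitions without densities. Third, we deduce from the theorem both the usual auxiliary statement and the exact condition on the proposals under which there is no bias.

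**Keywords:** Auxiliary particle filter; Importance sampling; Simulated likelihood; Unbiased estimation.

## 1 Introduction

The subject of this article is the unbiasedness of the simulated likelihood, that is, of the likelihood estimate produced by a particle filter. This property allows the estimate to replace the likelihood in a Metropolis-Hastings sampler without changing the posterior distribution of the parameters (Andrieu et al., 2010). Our starting point is Theorem 1 of Pitt et al. (2012), which establishes it for the auxiliary sampling-importance-resampling (ASIR) filter of Pitt & Shephard (1999). Their guidelines for the number of particles and their results on adaptive sampling both rest on this theorem. We do not revisit those applications.

Our main contribution is a simpler proof of the theorem. A series of $T$ observations can be read as a series of $T-1$ observations whose last member is a pair, and this does not change its likelihood. We show that integrating out the last step of the filter performs exactly this regrouping on the estimator. The only expectation that has to be computed is the mean of an importance weight, and no result about particle filters is quoted.

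The second contribution is to check that this brevity costs no generality. The proof needs no bounds on the weights and no independence or exchangeability among the particles. Unbiasedness in such settings is already known; see, for example, Ala-Luhtala et al. (2016) for general resampling and Webber (2019) for unbounded weights. The third contribution is to reverse the customary order of deduction, by obtaining the unbiasedness of the weighted particle system from that of the likelihood.

Unbiasedness for the standard particle filter goes back to Del Moral (1996), and Del Moral (2004, Proposition 7.4.1) proves it with a martingale. Later martingale proofs are given by Lindsten et al. (2018) and Webber (2019). Pitt et al. (2012) use a backward induction, and Ala-Luhtala et al. (2016) give a much more compact backward argument. Andrieu et al. (2010) and Naesseth et al. (2019) work with the joint distribution of all the particles and their ancestors. The shortest earlier proof known to us, and the closest to ours, is the standard forward induction over test functions, which is written out, for instance, by Jasra et al. (2015, Appendix B). Section 4 says what we share with these proofs and what we remove.

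## 2 The simulated likelihood

### 2.1 State space models

A model of length $T\ge 1$ consists of an initial distribution $p(dx_0)$, transition kernels $p(dx_t|x_{t-1})$ and observation densities $p(y_t|x_t)$, for $t=1,\dots,T$. The kernels, the densities and the spaces on which they are defined may all change with $t$. In particular, the observations need not have the same dimension. We write

$$
p(y_t|x_{t-1})=\int p(y_t|x_t)\,p(dx_t|x_{t-1}),\qquad
p(y_{1:T})=\int p(dx_0)\prod_{t=1}^T p(y_t|x_t)\,p(dx_t|x_{t-1}). \tag{1}
$$

The data are fixed, and $E$ refers to the randomness of the filter. All functions are measurable with values in $[0,\infty]$, and $0\cdot\infty=0$. Sums, integrals and conditional expectations therefore need no integrability conditions.

### 2.2 The ASIR filter

The filter is specified by finite functions $g(y_t|x_{t-1})$, proposal kernels $g(dx_t|x_{t-1};y_t)$ and weight functions $\omega_t(x_{t-1},x_t)$. The weight functions are finite for $t<T$. The last one need not be, because the estimator does not use the last normalized weights.

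**Algorithm 1.** *Draw each of $x_0^1,\dots,x_0^N$ from $p(dx_0)$ and put $\pi_0^k=1/N$. Then, for $t=1,\dots,T$:*

1. *Put $S_t=\sum_{j=1}^N \pi_{t-1}^j\,g(y_t|x_{t-1}^j)$ and $\rho_t^j=\pi_{t-1}^j\,g(y_t|x_{t-1}^j)/S_t$.*
2. *Choose parents $\widetilde x_{t-1}^1,\dots,\widetilde x_{t-1}^N$ by resampling the particles $x_{t-1}^j$ with probabilities $\rho_t^j$.*
3. *Given the past and all the parents, draw each child $x_t^k$ from $g(dx_t|\widetilde x_{t-1}^k;y_t)$.*
4. *Put $\omega_t^k=\omega_t(\widetilde x_{t-1}^k,x_t^k)$ and $\overline\omega_t=N^{-1}\sum_{k=1}^N\omega_t^k$. If the weights are finite, put $\pi_t^k=\omega_t^k/(N\overline\omega_t)$.*

If $S_t$ or $\overline\omega_t$ is zero, we set the corresponding probabilities to $1/N$. The definitions then still hold in the form

$$
S_t\,\rho_t^j=\pi_{t-1}^j\,g(y_t|x_{t-1}^j),\qquad \overline\omega_t\,\pi_t^j=\omega_t^j/N. \tag{2}
$$

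The simulated likelihood of Pitt et al. (2012, equation (21) and Theorem 1) is

$$
\widehat p_N(y_{1:t})=\prod_{s=1}^t S_s\,\overline\omega_s, \tag{3}
$$

where an empty product equals 1. It is zero if any factor is zero, just as if the filter had been stopped at that point.

Two assumptions spell out what is meant by the weights and by resampling.

**Assumption 1.** *For every $t$ and $x_{t-1}$, as measures in $x_t$,*

$$
g(y_t|x_{t-1})\,\omega_t(x_{t-1},x_t)\,g(dx_t|x_{t-1};y_t)=p(y_t|x_t)\,p(dx_t|x_{t-1}). \tag{4}
$$

When there are densities, the weight used by Pitt et al. (2012) is

$$
\omega_t(x_{t-1},x_t)=\frac{p(y_t|x_t)\,p(x_t|x_{t-1})}{g(y_t|x_{t-1})\,g(x_t|x_{t-1};y_t)}. \tag{5}
$$

It satisfies (4) provided that the numerator vanishes where the denominator does. This is the usual support condition of importance sampling, and their proof uses it implicitly when it cancels the denominator. Corollary 2 shows what happens without it. The standard and fully adapted filters always satisfy (4).

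**Assumption 2.** *Given everything generated before time $t$, the expected number of times that particle $j$ is chosen in Step 2 is $N\rho_t^j$.*

This is immediate for multinomial resampling. Stratified and systematic resampling divide $[0,1)$ into intervals $I_j$ of length $\rho_t^j$. They choose particle $j$ once for each $U^k$ in $I_j$, where $U^k$ is uniform on $[(k-1)/N,k/N)$. The assumption holds because $\sum_k\Pr(U^k\in I_j)=N\rho_t^j$.

## 3 Analysis of the simulated likelihood

### 3.1 Proof of unbiasedness

**Theorem 1.** *For every $T\ge1$ and $N\ge1$, every model of length $T$, and every filter satisfying Assumptions 1 and 2,*

$$
E[\widehat p_N(y_{1:T})]=p(y_{1:T}).
$$

*Proof.* We use induction on $T$. Let $\mathcal A$ denote everything generated before time $T$. Given $\mathcal A$, particle $j$ has $N\rho_T^j$ children on average, each drawn from $g(dx|x_{T-1}^j;y_T)$. Hence, by (2) and (4),

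$$
E[S_T\,\overline\omega_T\mid\mathcal A]
=\sum_{j=1}^N S_T\,\rho_T^j\int\omega_T(x_{T-1}^j,x)\,g(dx|x_{T-1}^j;y_T)
=\sum_{j=1}^N\pi_{T-1}^j\,p(y_T|x_{T-1}^j). \tag{6}
$$

If $T=1$, the right side has mean $\int p(y_1|x_0)\,p(dx_0)=p(y_1)$, as required. If $T>1$, multiply (6) by $\widehat p_N(y_{1:T-1})$, which is determined by $\mathcal A$. By (2),

$$
E[\widehat p_N(y_{1:T})\mid\mathcal A]
=\widehat p_N(y_{1:T-2})\,S_{T-1}\,\frac1N\sum_{j=1}^N\omega_{T-1}^j\,p(y_T|x_{T-1}^j). \tag{7}
$$

Now regard $(y_{T-1},y_T)$ as a single observation at time $T-1$, with density $p(y_{T-1}|x_{T-1})\,p(y_T|x_{T-1})$. This gives a model of length $T-1$ with the same likelihood (1). For this model keep the same $g$'s and the same sampling rules, and multiply $\omega_{T-1}$ by $p(y_T|x_{T-1})$, so that (4) still holds. The particles up to time $T-1$ are unchanged, because a filter's last weights affect none of its draws.

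The right side of (7) is therefore the simulated likelihood of the shorter model. By the induction hypothesis, its mean is $p(y_{1:T})$. $\square$

Note that the shorter filter ignores $y_T$ when it proposes $x_{T-1}$. It need not be fully adapted even when the original filter is, but it is always an ASIR filter, and that is all the induction requires.

### 3.2 Two consequences

Both results below come from applying Theorem 1 to a model with additional binary observations. Their proofs are in Section 6.1. We suppose that $0<p(y_{1:T})<\infty$, so that the posterior distribution of the states is defined.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\omega_T$ is finite. Then, for every measurable set $B$,*

$$
E\Big[\widehat p_N(y_{1:T})\sum_{k=1}^N\pi_T^k\,1_B(x_T^k)\Big]=p(y_{1:T})\Pr(x_T\in B\mid y_{1:T}).
$$

This is the unbiasedness of the unnormalized particle measure (Del Moral, 2004), from which Theorem 1 is usually deduced.

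**Corollary 2.** *Suppose that Assumption 2 holds and that the densities in (5) exist and are finite. Define $\omega_t$ by (5), with value zero where the denominator vanishes, and do not impose Assumption 1. Let $D$ be the set of paths $x_{0:T}$ along which all $T$ denominators are positive. Then*

$$
E[\widehat p_N(y_{1:T})]=p(y_{1:T})\Pr(x_{0:T}\in D\mid y_{1:T}).
$$

Thus the estimator is unbiased if and only if $D$ has posterior probability one. In particular, Theorem 1 and Corollary 2 together cover every choice of proposal densities for which the conclusion of Pitt et al. (2012, Theorem 1) is true.

## 4 Comparing the proof with earlier proofs

Each of the earlier proofs in Table 1 introduces objects that do not occur in the theorem and establishes a statement about them. The theorem is then a special case of that statement.

**Table 1.** What each proof establishes on the way to unbiasedness.

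| Proof | Additional objects | Intermediate statement |
|---|---|---|
| Pitt et al. (2012, Lemmas 6 and 7) | Estimated and exact likelihoods of every block $y_{t-h:t}$ | A conditional mean formula for each block |
| Del Moral (2004); Ala-Luhtala et al. (2016, Appendix A); Webber (2019, Theorem 2.4) | The functions $p(y_{t+1:T}\mid x_t)$ and particle sums weighted by them | A martingale identity |
| Andrieu et al. (2010); Naesseth et al. (2019, Appendix 4.A) | Ancestral lines and the joint law of all the draws | A change of measure on the extended space |
| Forward induction, as in Jasra et al. (2015, Appendix B) | Test functions and unnormalized filtering measures | Equation (8) below |
| Section 3.1 | The same data with two observations grouped | Only (6), which is the calculation for $T=1$ |

The forward induction is the most demanding comparison. In our notation it proves, for all $t$ and all $f\ge0$, that

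$$
E\Big[\widehat p_N(y_{1:t})\sum_{k=1}^N\pi_t^k f(x_t^k)\Big]=\gamma_t(f),
\qquad
\gamma_t(f)=\int f(x_t)\,p(dx_0)\prod_{s=1}^t p(y_s|x_s)\,p(dx_s|x_{s-1}). \tag{8}
$$

To do so, it computes the analogue of (6) for a general $f$, which produces the function $Q_tf(x_{t-1})=\int f(x_t)\,p(y_t|x_t)\,p(dx_t|x_{t-1})$. It then applies (8) at time $t-1$ to $Q_tf$, uses $\gamma_{t-1}(Q_tf)=\gamma_t(f)$, and finally takes $f=1$.

The proof in Section 3.1 does without $f$, $Q_t$, $\gamma_t$ and statement (8). It needs the one-step calculation only for $f=1$, and the recursion for $\gamma_t$ becomes the remark that grouping observations leaves their joint density unchanged. This is possible because the theorem is asserted for every model, so its last observation density already supplies the freedom that the test function is introduced to provide.

The two ingredients of the proof are not new. Equation (6) is Lemma 6 of Pitt et al. (2012), proved again here in one line, and it expresses the importance sampling interpretation of the filter (Pitt & Shephard, 1999; Künsch, 2013, Section 3.4). The cancellation in (7) occurs in all the proofs in Table 1. Moreover, unrolling our induction generates the functions $p(y_{t+1:T}|x_t)$ of the backward proofs.

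What we claim is the reading of (7) as the simulated likelihood of a shorter model, which ends the proof at that point. Relative to Pitt et al. (2012), it removes their Lemma 7, which is most of their argument. Relative to the forward induction, which is already short, the saving is smaller: one layer of the argument is removed and the underlying algebra is the same. We have not seen the proof in this form, although so elementary an observation may be known informally.

## 5 Conclusions

The unbiasedness of the ASIR likelihood follows from two facts. A single step of the filter is importance sampling, and averaging over the last step merges the last two observations. The first fact is needed in any proof, since it is the case $T=1$ of the theorem. The second costs one further line of algebra and gives the result for every $T$.

## 6 Appendix

### 6.1 Proofs of the corollaries

*Proof of Corollary 1.* Append the binary variable $1_B(x_T)$ to the last observation, and suppose that it is observed to be 1. The last observation density becomes $p(y_T|x_T)\,1_B(x_T)$, so the likelihood becomes $p(y_{1:T})\Pr(x_T\in B\mid y_{1:T})$.

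Multiplying $\omega_T$ by $1_B(x_T)$ preserves (4) and changes no draw. By (2), the new simulated likelihood is

$$
\widehat p_N(y_{1:T-1})\,S_T\,\frac1N\sum_{k=1}^N\omega_T^k\,1_B(x_T^k)=\widehat p_N(y_{1:T})\sum_{k=1}^N\pi_T^k\,1_B(x_T^k).
$$

Theorem 1 gives the result. $\square$

*Proof of Corollary 2.* With the data fixed, let $d_t(x_{t-1},x_t)$ be 1 if the denominator of (5) is positive and 0 otherwise. Then

$$
g(y_t|x_{t-1})\,\omega_t(x_{t-1},x_t)\,g(x_t|x_{t-1};y_t)=d_t(x_{t-1},x_t)\,p(y_t|x_t)\,p(x_t|x_{t-1}). \tag{9}
$$

For $t\ge1$, take the state to be the pair $(x_{t-1},x_t)$. The transition and the proposal both copy $x_{t-1}$ from the previous state and draw $x_t$ as before. Append the binary variable $d_t(x_{t-1},x_t)$ to the observation at time $t$, and suppose that it is observed to be 1.

The enlarged model has observation densities $d_t(x_{t-1},x_t)\,p(y_t|x_t)$ and likelihood $p(y_{1:T})\Pr(x_{0:T}\in D\mid y_{1:T})$. By (9), the given filter satisfies Assumption 1 for this model, and its simulated likelihood is still $\widehat p_N(y_{1:T})$. Theorem 1 gives the result. $\square$
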